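# Nonemptiness and boundedness of solution sets for vector variational inequalities via weight fields and exact compactness conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** Fan, Jing and Zhong (J Glob Optim 63:181–193, 2015) proved that a scalar $C$-pseudomonotone vector variational inequality has a nonempty bounded solution set if and only if all its linear scalarizations do. In infinite dimensions they assume a reflexive space, a well-positioned constraint set and a compact base of the dual cone. We improve this theorem in two directions. First, for upper semicontinuous mappings of class $(S)_+$ with compact convex values on a reflexive space, the equivalence holds for every closed convex constraint set and every closed convex pointed solid cone. For these mappings, weak $C$-pseudomonotonicity suffices if constant weights are replaced by continuous weight fields. This is already an improvement in finite dimensions, where $(S)_+$ is automatic. Second, without $(S)_+$, in any Banach space and with at least two criteria, we find necessary and sufficient conditions on the constraint set and the cone for each implication to hold for all scalar $C$-pseudomonotone mappings whose scalarizations are upper hemicontinuous with weak* compact convex values. The compact base is superfluous in one direction. In the other, its exact substitute is a complete continuity condition. Finally, for finitely many criteria in a reflexive space, we show that if a constraint set containing the origin fails our condition, then every positive lower semicontinuous function of the weight occurs as the norm of the scalar solution.

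**Keywords** Vector variational inequality · Nonemptiness and boundedness · Weak $C$-pseudomonotonicity · Weight field · Class $(S)_+$ · Recession cone

**Mathematics Subject Classification** 49J40 · 90C29 · 47H05

## 1 Introduction

Vector variational inequalities (*VVIs*) go back to Giannessi [2]. They express optimality conditions for vector optimization problems, and their weak solutions are exactly the solutions of a family of scalar variational inequalities indexed by weights [3]. A basic question is whether nonemptiness and boundedness pass between the solution set of the vector problem and those of the scalar problems.

For convex vector optimization, this question is studied by Deng [4] and by Flores-Bazán and Vera [5]. Huang et al. [6] treat scalar $C$-pseudomonotone (*VVIs*) in finite dimensions under an additional recession condition. Fan et al. [1] remove that condition by a connectedness argument. Using the recession criterion of He [7], they also reach reflexive spaces, provided that the barrier cone of the constraint set $K$ has interior points and the base $C^{*0}$ of the dual cone is norm compact. Later, Hieu [8] and Hieu et al. [9] relate boundedness, connectedness and solvability of scalarizations in Euclidean spaces. The closest results to ours that we know of are Theorems 3.1–3.4 of [1].

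Three restrictions remain in those theorems. Every scalarization must be pseudomonotone, although sums of pseudomonotone mappings need not be. In infinite dimensions the case $K=X$ is excluded. So are the usual cones of infinite dimensional criterion spaces, whose dual bases are only weak* compact.

We first let the mapping supply the compactness. For upper semicontinuous mappings of class $(S)_+$ with compact convex values on a reflexive space, Theorems 3.1 and 3.2 need no further condition on $K$ or $C$. Theorem 3.1 needs only weak $C$-pseudomonotonicity, with weights that may depend on the point. We then drop $(S)_+$ and return to scalar $C$-pseudomonotone mappings. Theorem 3.3 determines, in every Banach space, the pairs $(K,C)$ for which each implication of [1, Theorem 3.4] holds for all admissible mappings (Definition 2.2). For instance, for Lorentz cones over $\ell^p$ and $\ell^q$, the equivalence holds exactly when $p>q$. Theorem 3.4 describes how completely the equivalence can fail in reflexive spaces with finitely many criteria.

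The class $(S)_+$ and its Galerkin method are due to Browder [10]; for a vector version see [11]. Weak pseudomonotonicity appears in [12], and the truncation technique is classical [13]. Asymptotic conditions on $K$ like (A2) below are studied in [14,15], and [16] is an earlier converse theorem in scalar recession analysis. The sufficiency part of Theorem 3.3 adapts the arguments of [1,7].

Section 2 contains notation and lemmas. Section 3 contains the four theorems and examples.

## 2 Preliminaries

All spaces are real. Throughout, $X$ is a Banach space, $K\subset X$ is nonempty, closed and convex, and $K_r:=\{x\in K:\|x\|\le r\}$. Further, $Y$ is a normed space with $\dim Y\ge2$, and $C\subset Y$ is a closed convex pointed cone with $e\in \operatorname{int}C$. Put
$$C^{*0}:=\{\xi\in Y^*:\ \xi\ge0\text{ on }C,\ \xi(e)=1\},\qquad |y|_e:=\max_{\xi\in C^{*0}}|\xi(y)|.$$
The set $C^{*0}$ is convex, bounded and weak* compact, and it separates the points of $Y$. In particular it is not a singleton, so we can fix $c\in Y$ with $\{\xi(c):\xi\in C^{*0}\}=[0,1]$. By the separation theorem, for a nonempty convex set $M\subset Y$,
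$$M\cap(-\operatorname{int}C)=\emptyset\iff \text{some }\xi\in C^{*0}\text{ is nonnegative on }M.\tag{2.1}$$

A *weight field* is a norm continuous mapping $\sigma:K\to C^{*0}$. Each $\xi\in C^{*0}$ is regarded as a constant weight field, and $\xi u$ means $\xi\circ u$. For $F:K\to2^{L(X,Y)}$ with nonempty values, consider
$$VVI(K,F)\qquad\text{find }x\in K,\ u\in F(x)\text{ with }\langle u,y-x\rangle\notin-\operatorname{int}C\quad\forall y\in K,$$
$$(VI)_\sigma(K,F)\qquad\text{find }x\in K,\ u\in F(x)\text{ with }\langle \sigma(x)u,y-x\rangle\ge0\quad\forall y\in K.$$
Their solution sets are denoted by $S$ and $S_\sigma$. By (2.1),
$$S_\sigma\subset S=\bigcup_{\xi\in C^{*0}}S_\xi .$$
With $K_\infty$ the recession cone of $K$, put
$$R_\xi:=\{d\in K_\infty:\langle\xi v,d\rangle\le0\ \ \forall v\in F(K)\}.$$

**Definition 2.1** Let $(x,u)$ and $(y,v)$ range over the graph of $F$. The mapping $F$ is

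(i) *$C$-monotone* if $\langle v-u,y-x\rangle\in C$;

(ii) *scalar $C$-pseudomonotone* if $\langle\xi u,y-x\rangle\ge0$ implies $\langle\xi v,y-x\rangle\ge0$, for each $\xi\in C^{*0}$;

(iii) *weakly $C$-pseudomonotone* if $\langle u,y-x\rangle\notin-\operatorname{int}C$ implies $\langle v,y-x\rangle\notin-\operatorname{int}C$.

Clearly (i) implies (ii), and (ii) implies (iii) by (2.1). For $C=\mathbb R^m_+$, property (iii) holds whenever each component of $F$ is pseudomonotone.

**Definition 2.2** The mapping $F$ is

(i) *regular* if it is norm upper semicontinuous with nonempty compact convex values;

(ii) *admissible* if it is scalar $C$-pseudomonotone and each $\xi F$ has nonempty weak* compact convex values and is weak* upper semicontinuous on line segments;

(iii) *of class $(S)_+$* if $x_n\to x$ whenever $x_n\rightharpoonup x$ in $K$, $u_n\in F(x_n)$, $\xi_n\in C^{*0}$ and $\limsup_n\langle\xi_nu_n,x_n-x\rangle\le0$.

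The mappings considered in [1] are regular and scalar $C$-pseudomonotone, hence admissible. If $\dim X<\infty$, every mapping is of class $(S)_+$.

The first two lemmas are standard.

**Lemma 2.1** *Let $F$ be admissible, $\xi\in C^{*0}$, and $D\subset K$ nonempty, closed and convex. A point $x\in D$ solves $(VI)_\xi(D,F)$ if and only if*
$$\langle\xi v,y-x\rangle\ge0\qquad\forall y\in D,\ v\in F(y).\tag{2.2}$$
*Hence the solution set is closed and convex. It is nonempty if $D$ is weakly compact.*

*Proof* A solution satisfies (2.2) by pseudomonotonicity. Conversely, apply (2.2) at $x+t(y-x)$ and let $t\downarrow0$. This gives $\max_{u\in F(x)}\langle\xi u,y-x\rangle\ge0$ for every $y\in D$, and the minimax theorem provides one $u$ for all $y$.

For existence, let $M(y)$ be the weakly closed set of $x\in D$ satisfying (2.2) for a given $y$. If $x$ is a convex combination of $y_1,\dots,y_k\in D$ and $u\in F(x)$, then $\langle\xi u,y_i-x\rangle\ge0$ for some $i$, so $x\in M(y_i)$. Ky Fan's KKM lemma gives $\bigcap_yM(y)\neq\emptyset$. □

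**Lemma 2.2** *Let $x\in K_r$ minimize $p\in X^*$ on $K_r$. If $\langle p,x-x_0\rangle\ge0$ for some $x_0\in K$ with $\|x_0\|<r$, then $x$ minimizes $p$ on $K$. This applies in particular if $\|x\|<r$.*

*Proof* We have $\langle p,x_0\rangle=\langle p,x\rangle$. So $x_0$ is a local, hence global, minimizer of $p$ on $K$. □

**Lemma 2.3** *Let $X$ be reflexive, let $F$ be regular and of class $(S)_+$, and let $K_r\ne\emptyset$. Put*
$$\Gamma_r:=\{(x,u,\xi): x\in K_r,\ u\in F(x),\ \xi\in C^{*0},\ \langle\xi u,y-x\rangle\ge0\ \ \forall y\in K_r\}.$$

(a) *$\Gamma_r$ is compact for the norm topologies in $x,u$ and the weak\* topology in $\xi$.*

(b) *For every weight field $\sigma$ there is a pair $(x,u)$ with $(x,u,\sigma(x))\in\Gamma_r$.*

*Proof* (a) Given $(x_n,u_n,\xi_n)\in\Gamma_r$, pass to a subsequence with $x_n\rightharpoonup x\in K_r$. Testing with $y=x$ and using $(S)_+$, we get $x_n\to x$. Thus the projection of $\Gamma_r$ to $X$ has compact closure. The graph of $F$ over this closure is compact, by regularity. Since $(x,u,\xi)\mapsto\langle\xi u,y-x\rangle$ is continuous, $\Gamma_r$ is a closed subset of a compact set.

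(b) For a nonempty finite set $M\subset K_r$, let $W_M$ consist of the $x\in K_r$ for which some $u\in F(x)$ satisfies
$$\langle\sigma(x)u,y-x\rangle\ge0\qquad\forall y\in M.\tag{2.3}$$
A variational inequality on a finite dimensional compact convex set is solvable if its mapping is upper semicontinuous with nonempty compact convex values. Applying this on $\operatorname{conv}M$ gives $W_M\ne\emptyset$. Since $W_{M\cup M'}\subset W_M\cap W_{M'}$, the weak closures of all the $W_M$ have a common point $\bar x\in K_r$.

Let $M$ contain $\bar x$. In a reflexive space, each point of the weak closure of a bounded set is the weak limit of a sequence from that set [10]. Choose $x_n\in W_M$ with $x_n\rightharpoonup\bar x$, and $u_n\in F(x_n)$ as in (2.3). Testing with $\bar x$ gives $x_n\to\bar x$. By regularity, a subsequence of $(u_n)$ converges to some $u\in F(\bar x)$, and $(\bar x,u)$ satisfies (2.3). Hence the compact sets $\{u\in F(\bar x):(\bar x,u)\text{ satisfies (2.3)}\}$ have the finite intersection property. Any common element proves (b). □

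For mappings outside the class $(S)_+$ we use three conditions.

**(A1)** Every $K_r$ is weakly compact.

**(A2)** Every sequence $x_n\in K$ with $\|x_n\|\to\infty$ has a subsequence along which $x_n/\|x_n\|$ converges weakly to a nonzero vector.

**(A3)** If $x_n\in K$, $\|x_n\|\to\infty$ and $x_n/\|x_n\|\rightharpoonup d$, then $\big|v(x_n/\|x_n\|-d)\big|_e\to0$ for every $v\in L(X,Y)$.

These conditions are invariant under translations of $K$, and they hold if $\dim X<\infty$. Reflexivity gives (A1). Together with $\operatorname{int}(\operatorname{barr}K)\ne\emptyset$ it gives (A2), by [1, Lemma 2.1]. Norm compactness of $C^{*0}$ gives (A3), since a weakly null sequence tends to zero uniformly on norm compact sets of functionals.

**Lemma 2.4** *Let $F$ be admissible.*

(a) *If $S_\xi$ is nonempty and bounded, then $R_\xi=\{0\}$.*

(b) *Assume (A2). Let $x_n\in K$ and $\xi_n\in C^{*0}$ satisfy $\|x_n\|\to\infty$ and $\sup_n\langle\xi_nv,x_n\rangle<\infty$ for each $v\in F(K)$. If $\xi_n\to\xi$ in norm, then $R_\xi\ne\{0\}$. If instead (A3) holds, then $R_\xi\neq\{0\}$ for some $\xi\in C^{*0}$.*

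(c) *Assume (A1) and (A2). If $R_\xi=\{0\}$, then $S_\xi$ is nonempty and bounded.*

*Proof* (a) By (2.2), $S_\xi+R_\xi\subset S_\xi$.

(b) Pass to a subsequence with $d_n:=x_n/\|x_n\|\rightharpoonup d\ne0$. Then $d\in K_\infty$. Under either hypothesis, $\langle\xi_nv,d_n-d\rangle\to0$. Hence $\limsup_n\xi_n(vd)\le0$ for all $v\in F(K)$, and $d\in R_\xi$ for every weak* cluster point $\xi$ of the subsequence.

(c) For large $n$, Lemma 2.1 gives a solution $x_n$ of $(VI)_\xi(K_n,F)$. It satisfies $\langle\xi v,x_n\rangle\le\langle\xi v,y\rangle$ whenever $y\in K_n$ and $v\in F(y)$. By (b), the sequence $(x_n)$ is bounded. By (A1) it has a weak cluster point, which satisfies (2.2) on $K$. Finally, (b) and (2.2) exclude an unbounded sequence in $S_\xi$. □

Recall that $(y_n)$ is a *basic sequence* if it is a Schauder basis of its closed span $Z$. We write $y_n^*\in X^*$ for Hahn–Banach extensions of its coordinate functionals.

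**Lemma 2.5** *If (A2) fails, then $K$ contains a basic sequence $(y_n)$ with $\|y_n\|\to\infty$.*

*Proof* By the Kadec–Pełczyński theorem [17, Theorem 1.5.6], a set of unit vectors contains a basic sequence unless its weak closure is weakly compact and misses $0$. Apply this to $\{x_n/\|x_n\|\}$ for a sequence violating (A2). The exceptional case is excluded by the Eberlein–Šmulian theorem. □

We now describe the mappings used in the necessity proofs. For continuous convex $f,g:X\to\mathbb R$ and $v\in L(X,Y)$, define
$$F[f,g,v](x):=\{\,z\mapsto\langle p,z\rangle(e-c)+\langle q,z\rangle c-vz\ :\ p\in\partial f(x),\ q\in\partial g(x)\}.$$
We call this a *potential mapping*. By the sum rule, its scalarization by $\xi$ is $\partial\varphi_\xi$, where
$$\varphi_\xi:=(1-\xi(c))f+\xi(c)g-\xi v .$$
Thus it is admissible and $C$-monotone, and $S_\xi=\operatorname{argmin}_K\varphi_\xi$. We call it *smooth* if $f$ and $g$ are $C^1$. It is then the continuous Fréchet derivative of a $C$-convex mapping, so it is single-valued and regular.

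Fix an equivalent norm with $\kappa\|\cdot\|\le\|\cdot\|_0\le\|\cdot\|$, where $\kappa>0$. If $X$ is reflexive, choose it Fréchet differentiable off the origin, as Troyanski's renorming theorem allows [18]. Let $\delta_D$ be the $\|\cdot\|_0$-distance to a nonempty closed convex set $D$.

In the reflexive case, $\delta_D^2$ is $C^1$. Indeed, if $a\in D$ is nearest to $x$, then the convex function $\delta_D^2$ is touched from above at $x$ by $\|\cdot-a\|_0^2$. So it is Fréchet differentiable everywhere, and for continuous convex functions this implies $C^1$.

The next lemma produces prescribed scalar solutions.

**Lemma 2.6** *Let $0\in K$ and let $(y_n)$ be a basic sequence in $K$. Let $c_1,\dots,c_m\in Y$ and $s(\xi):=(\xi(c_1),\dots,\xi(c_m))$. Put $\lambda_n(s):=s_n$ for $n\le m$, and let $\lambda_n\in C_c^\infty(\mathbb R^m)$ for $n>m$. Suppose that*
$$\lambda_n(s(\xi))\ge0,\qquad\sum_{n\ge1}\lambda_n(s(\xi))\le1\qquad\forall\xi\in C^{*0}.$$
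*Then there is a potential mapping, smooth if $X$ is reflexive, such that*
$$S_\xi=\Big\{\sum_{n\ge1}\lambda_n(s(\xi))y_n\Big\}$$
*when this series converges, and $S_\xi=\emptyset$ otherwise.*

*Proof* Put $Gx:=(y_1^*(x),\dots,y_m^*(x))$ and $\rho(t):=\sqrt{1+t^2}-1$. For $n>m$, choose $M_n\ge1+\|y_n^*\|$ that bounds $\lambda_n$ and the norms of its gradient and Hessian. Put $\varepsilon_n:=2^{-n}/M_n$ and
$$\Psi(x):=\delta_Z(x)^2+\sum_{n>m}\varepsilon_n\,\rho\big(y_n^*(x)-\lambda_n(Gx)\big).$$
The series and its derivative series converge uniformly on bounded sets.

Since $\rho''\ge0$ and $|\rho'|\le1$, the function $(t,s)\mapsto\rho(t-\lambda_n(s))+M_n|s|^2/2$ has a positive semidefinite Hessian. As $\sum\varepsilon_nM_n\le1$, the function $h:=\Psi+|G\cdot|^2$ is convex. It is continuous, and it is $C^1$ if $X$ is reflexive.

Take $F[h,h,v]$ with $vx:=2\sum_{j\le m}y_j^*(x)c_j$. Fix $\xi$ and write $s=s(\xi)$. Up to an additive constant, $\varphi_\xi$ equals
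$$\Phi(x):=\Psi(x)+|Gx-s|^2\ge0 .$$
The partial sums $z_N:=\sum_{n\le N}\lambda_n(s)y_n$ lie in $K$, and $\Phi(z_N)\le2^{-N}$ for $N\ge m$. Hence $\inf_K\Phi=0$. Moreover, $\Phi(x)=0$ exactly when $x\in Z$ and $y_n^*(x)=\lambda_n(s)$ for all $n$. This means that $z_N\to x$, and in that case $x\in K$. □

## 3 Nonemptiness and boundedness of solution sets for (VVI)

We begin with mappings of class $(S)_+$. In the first theorem no scalarization is assumed to be pseudomonotone.

**Theorem 3.1** *Let $X$ be reflexive. Let $F$ be regular, of class $(S)_+$ and weakly $C$-pseudomonotone. Then $S$ is nonempty and bounded if and only if $S_\sigma$ is nonempty and bounded for every weight field $\sigma$. In this case $S$ is compact, and $S_\xi$ is nonempty and bounded for every $\xi\in C^{*0}$.*

*Proof* Suppose that $S$ is nonempty and bounded, and let $\sigma$ be a weight field. Since $S_\sigma\subset S$, we only need $S_\sigma\neq\emptyset$. Fix $x_0\in S$ and $r$ such that $\|x\|<r$ on $S$. Weak pseudomonotonicity gives
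$$\langle v,y-x_0\rangle\notin-\operatorname{int}C\qquad\forall y\in K,\ v\in F(y).\tag{3.1}$$

Let $\Sigma:=\{(x,u,\xi)\in\Gamma_{2r}:\|x\|=2r\}$. On $\Sigma$ we have $\langle\xi u,x-x_0\rangle<0$, since otherwise Lemma 2.2 would put $x$ in $S$. By Lemma 2.3(a), there is $\varepsilon>0$ such that
$$\langle\xi u,x-x_0\rangle\le-\varepsilon\qquad\forall(x,u,\xi)\in\Sigma.\tag{3.2}$$

For $y\in K$, apply (2.1) and (3.1) to the convex set $\{\langle v,y-x_0\rangle:v\in F(y)\}$. We obtain $\xi_y\in C^{*0}$ that is nonnegative on this set. By regularity, $\langle\xi_yu,x-x_0\rangle>-\varepsilon$ for all $x$ in a neighborhood of $y$ in $K$ and all $u\in F(x)$. Combining the $\xi_y$ by a locally finite partition of unity gives a weight field $\tau$ with
$$\langle\tau(x)u,x-x_0\rangle>-\varepsilon\qquad\forall x\in K,\ u\in F(x).\tag{3.3}$$

Choose a continuous $\theta:K\to[0,1]$ that equals $0$ on $K_r$ and $1$ where $\|x\|\ge2r$. Apply Lemma 2.3(b) to the weight field $\omega:=(1-\theta)\sigma+\theta\tau$, and let $(x,u,\omega(x))\in\Gamma_{2r}$. If $\|x\|=2r$, then $\omega(x)=\tau(x)$, and (3.2) contradicts (3.3). Thus $\|x\|<2r$, and Lemma 2.2 gives $x\in S_\omega\subset S$. Consequently $\|x\|<r$, so $\omega(x)=\sigma(x)$ and $x\in S_\sigma$.

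The set $S$ is compact because it is the projection of the closed subset of $\Gamma_r$ on which the defining inequality holds for all $y\in K$.

Conversely, suppose that every $S_\sigma$ is nonempty and bounded. Then $S\neq\emptyset$. If $S$ is unbounded, choose $x_n\in S_{\xi_n}$ with $\|x_{n+1}\|>\|x_n\|+1$. Let $\gamma:[0,\infty)\to C^{*0}$ be a continuous piecewise affine path with $\gamma(\|x_n\|)=\xi_n$. For $\sigma(x):=\gamma(\|x\|)$, the set $S_\sigma$ contains every $x_n$. This is a contradiction. □

**Remark 3.1** Monotonicity was used only to obtain (3.1). The equivalence therefore holds for every regular mapping of class $(S)_+$ on a reflexive space that has a point $x_0\in K$ satisfying (3.1). One simply takes $r>\|x_0\|$ as well.

If all scalarizations are pseudomonotone, constant weights suffice.

**Theorem 3.2** *Let $X$ be reflexive. Let $F$ be regular, of class $(S)_+$ and scalar $C$-pseudomonotone. Then $S$ is nonempty and bounded if and only if $S_\xi$ is nonempty and bounded for every $\xi\in C^{*0}$.*

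*Proof* Necessity follows from Theorem 3.1. Suppose that every $S_\xi$ is nonempty and bounded, but that there are $x_n\in S_{\xi_n}$ with $\|x_n\|\to\infty$. Let $\xi$ be a weak* cluster point of $(\xi_n)$. Fix $x_0\in S_\xi$ and $r$ such that $\|x\|<r$ on $S_\xi$. By Lemma 2.3(a), the set
$$E:=\{\eta\in C^{*0}:(w,u,\eta)\in\Gamma_r\text{ for some }w,u\text{ with }\|w\|=r\}$$
is weak* compact.

Let $\|x_n\|>r$, and take $(w,u,\xi_n)\in\Gamma_r$. If $\|w\|=r$, then $\xi_n\in E$. If $\|w\|<r$, then $w\in S_{\xi_n}$ by Lemma 2.2. The convex set $S_{\xi_n}$ then contains a point of norm $r$, and again $\xi_n\in E$.

It follows that $\xi\in E$, say $(w,u,\xi)\in\Gamma_r$ with $\|w\|=r$. Since $x_0\in S_\xi$, we have $\langle\xi u,w-x_0\rangle\ge0$ by (2.2). Lemma 2.2 gives $w\in S_\xi$, contrary to the choice of $r$. □

**Remark 3.2** For $\dim X<\infty$, Theorem 3.2 is [1, Theorem 3.1]. Even there, Theorem 3.1 weakens the hypothesis and strengthens the conclusion of the implication from the vector problem to the scalar ones.

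**Example 3.1** Let $X=\mathbb R$, $C=\mathbb R^2_+$, $e=(1,1)$ and $\xi=(1-t,t)$.

(a) Take $K=\mathbb R$ and $F(x)=((x+1)e^{-3x},(x-1)e^{3x})$. Both components are pseudomonotone, so Theorem 3.1 applies, and $S=[-1,1]$. Their sum vanishes at $0$ with derivative $-4$, so $F$ is not scalar $C$-pseudomonotone.

(b) Take $K=\mathbb R_+$ and $F(x)=(-x,1)$. This mapping is weakly $C$-pseudomonotone. We have $S_\xi=\{0,t/(1-t)\}$ for $t<1$ and $S_\xi=\{0\}$ for $t=1$, while $S=\mathbb R_+$. Thus constant weights do not suffice in Theorem 3.1.

(c) Take $K=\mathbb R$ and $F(x)=(x^2,1)$. Every scalarization is quasimonotone and $S=\{0\}$, but $S_\xi=\emptyset$ for $t>0$. Thus quasimonotonicity does not suffice in either theorem.

**Example 3.2** Let $X=H^1(\Omega)$ for a bounded Lipschitz domain $\Omega$, let $C=\mathbb R^m_+$, and put
$$\langle F_i(x),z\rangle:=\int_\Omega\big(a_i\nabla x\cdot\nabla z+g_i(x)z\big),\qquad i=1,\dots,m.$$
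Here $a_i\in L^\infty(\Omega)$, $a_i\ge\alpha>0$, and $g_i$ is Lipschitz and nondecreasing. Then $F$ is continuous and $C$-monotone. If $x_n\rightharpoonup x$, then
$$\langle F_i(x_n),x_n-x\rangle\ge\alpha\|\nabla(x_n-x)\|_{L^2}^2+o(1).$$
With Rellich's theorem this gives $(S)_+$. Theorem 3.2 therefore applies on every closed convex $K$. This includes $K=X$, whose barrier cone is $\{0\}$.

We now drop $(S)_+$ and reflexivity. Consider the three statements of [1, Theorem 3.4]:

(i) $S$ is nonempty and bounded;

(ii) $S_\xi$ is nonempty and bounded for every $\xi\in C^{*0}$;

(iii) $R_\xi=\{0\}$ for every $\xi\in C^{*0}$.

**Theorem 3.3** *Let $X$ be any Banach space, and fix $K$, $Y$ and $C$. Each implication below holds for all admissible $F$ if and only if the condition beside it is satisfied.*

| Implication | Necessary and sufficient condition |
|---|---|
| (ii) ⇒ (i) | (A2) and (A3) |
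| (iii) ⇒ (i) | (A1), (A2) and (A3) |
| (i) ⇒ (ii) | (A1) and (A2) |
| (iii) ⇒ (ii) | (A1) and (A2) |
| (i) ⇒ (iii) | (A1) and (A2), or $K_\infty=\{0\}$ |
| (ii) ⇒ (iii) | always true |

*In particular, (i) and (ii) are equivalent for all admissible $F$ exactly when (A1)–(A3) hold. Whenever a condition fails, the implication fails for a potential mapping, which can be taken smooth if $X$ is reflexive.*

*Proof* After a translation, we may assume that $0\in K$.

*Step 1. The conditions are sufficient.* Lemma 2.4(a) gives (ii) ⇒ (iii). Lemma 2.4(c) gives (iii) ⇒ (ii) under (A1) and (A2).

Under (A2) and (A3), statement (iii) implies that $S$ is bounded. Indeed, by (2.2), a sequence $x_n\in S_{\xi_n}$ with $\|x_n\|\to\infty$ would satisfy the hypothesis of Lemma 2.4(b). This proves the first two rows.

Now assume (A1), (A2) and (i). Choose $\xi^0$ with $S_{\xi^0}\ne\emptyset$, and let $\xi^1\in C^{*0}$ be arbitrary. Put
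$$\xi^t:=(1-t)\xi^0+t\xi^1,\qquad J:=\{t\in[0,1]:S_{\xi^t}\ne\emptyset\}.$$
We run the connectedness argument of [1] on this segment, which is always norm compact.

Let $t_n\to t$ and $x_n\in S_{\xi^{t_n}}$. By (i) and (A1), a subsequence of $(x_n)$ converges weakly. Its limit satisfies (2.2) for $\xi^t$. So $J$ is closed.

If $t\in J$, then $R_{\xi^t}=\{0\}$ by (i) and Lemma 2.4(a). Suppose that $t_n\to t$ and $t_n\notin J$. By Lemma 2.4(c), there are unit vectors $z_n\in R_{\xi^{t_n}}$. Lemma 2.4(b), applied to $x_n=nz_n$, gives $R_{\xi^t}\ne\{0\}$, a contradiction. So $J$ is open in $[0,1]$.

Hence $1\in J$, and (ii) follows. Statement (iii) follows in turn, and it is trivial if $K_\infty=\{0\}$.

*Step 2. Suppose that (A1) or (A2) fails.* Given $d\in X$, we construct continuous convex functions $f,g$ with these properties:

- (P1) $\operatorname{argmin}_Kf$ is nonempty and bounded, and $f(sz)/s\to\infty$ as $s\to\infty$ for every $z\neq0$;
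- (P2) $(1-t)f+tg$ has no minimizer on $K$ for $0<t\le1$;
- (P3) $g(x+sd)=g(x)$ for all $x\in X$ and $s\in\mathbb R$.

If (A2) fails, take $(y_n)$ from Lemma 2.5 and put
$$f:=\delta_Z^2+\sum_n\frac{2^{-n}}{1+\|y_n^*\|^2}\,(y_n^*)^2 .$$
This function is homogeneous of degree two and positive off the origin, so (P1) holds. Also $f(y_n)\le1$, and $f$ is $C^1$ if $X$ is reflexive.

The sequence $(y_n)$ is unbounded in $X/\mathbb Rd$. Otherwise a subsequence of $y_n/\|y_n\|$ would converge in norm to a unit vector of $Z$ with all coordinates zero. The uniform boundedness principle now gives $g\in X^*$ with $g(d)=0$ and $\inf_ng(y_n)=-\infty$. This proves (P2) and (P3).

If (A1) fails, then $X$ is not reflexive. By Šmulian's theorem [19, V.6.2], a closed convex set that is not weakly compact contains a decreasing sequence of nonempty closed convex sets with empty intersection. Take such a sequence $(D_n)$ in some $K_r$.

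The sets $E_n:=D_n+\mathbb Rd$ are closed and convex, and they also have empty intersection. Indeed, if $x=w_n+s_nd$ with $w_n\in D_n$ for all $n$, then a subsequence of $(w_n)$ converges in norm to a point of $\bigcap D_n$. Put
$$f:=\delta_{D_1}^2,\qquad g:=\sum_n2^{-n}\delta_{E_n}^2 .$$
The series converges uniformly on bounded sets, and (P1) and (P3) are clear. We have $g>0$ everywhere, while $f=0$ and $g\le4r^22^{-n}$ on $D_n$. This proves (P2).

For $F[f,g,0]$, we have $S_\xi=\operatorname{argmin}_Kf$ if $\xi(c)=0$, and $S_\xi=\emptyset$ otherwise. Thus (i) holds and (ii) fails. If $K_\infty\neq\{0\}$, choose $d\in K_\infty\setminus\{0\}$. By (P3), $d\in R_\xi$ when $\xi(c)=1$, so (iii) fails too.

Next take $F[h,h,0]$ with $h:=(f+g)/2$. By (P2), every $S_\xi$ is empty. For $z\in K_\infty\setminus\{0\}$, we have $h(sz)\to\infty$ by (P1), since $g$ has an affine minorant. For large $s$ and $p\in\partial h(sz)$, this gives
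$$s\langle p,z\rangle\ge h(sz)-h(0)>0 .$$
Thus (iii) holds, while (i) and (ii) fail.

*Step 3. If (A2) fails, then (ii) does not imply (i).* Apply Lemma 2.6 to the sequence of Lemma 2.5, with $m=1$ and $c_1=c/2$. Then $s(\xi)$ ranges over $[0,1/2]$. For $n\ge2$, choose smooth functions $\lambda_n\ge0$ with maximum $1/2$ and pairwise disjoint supports in $(0,1/2)$.

Each series has at most two nonzero terms, so each $S_\xi$ is a singleton. However, $S$ contains points $s_ny_1+y_n/2$ with $s_n\in[0,1/2]$. Hence $S$ is unbounded.

*Step 4. If (A2) holds and (A3) fails, then (ii) does not imply (i).* There are $x_n\in K$ and $v_0\in L(X,Y)$ with
$$r_n:=\|x_n\|\to\infty,\qquad d_n:=x_n/r_n\rightharpoonup d,\qquad\limsup_n|v_0(d_n-d)|_e>0 .$$
By (A2), $d\ne0$. Choose $\ell\in X^*$ with $\ell(d)=1$, and put $v_1x:=v_0x-\ell(x)v_0d$. Then $v_1d=0$ and $v_1d_n-v_0(d_n-d)\to0$. After passing to a subsequence, we find a real multiple $v$ of $v_1$ and weights $\xi_n\in C^{*0}$ such that
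$$\ell(d_n)\ge\tfrac12,\qquad\xi_n(vd_n)\ge2,\qquad\xi(vd_n)\to0\ \text{ for each fixed }\xi\in C^{*0}.\tag{3.4}$$

Let $D\subset K$ be the closed convex hull of $0$ and the $x_n$. For a finite sum $z=\sum\alpha_nx_n$ with $\alpha_n\ge0$ and $\sum\alpha_n\le1$, we have
$$\sum\alpha_nr_n\le2\ell(z)\le2\|\ell\|\,\|z\|.\tag{3.5}$$
Fix $\xi$. By (3.4), there is $b\ge0$ with $\xi(vx_n)\le\kappa r_n/(4\|\ell\|)+b$ for all $n$. By (3.5) and continuity,
$$\xi(vz)\le\tfrac12\|z\|_0+b\qquad\forall z\in D.\tag{3.6}$$

Choose $L\ge1$ so that all functionals $\eta v$, $\eta\in C^{*0}$, are $(L-1)$-Lipschitz for $\|\cdot\|_0$. Put
$$h(x):=\sqrt{1+\|x\|_0^2}+L\,\delta_D(x)^k,$$
with $k=2$ if $X$ is reflexive and $k=1$ otherwise. Take $F[h,h,v]$, which is smooth in the reflexive case. Here $\varphi_\xi=h-\xi v$.

From (3.6) we get $\xi(vx)\le\frac12\|x\|_0+b+L\delta_D(x)$ for all $x\in X$. Since $\delta_D^k\ge\delta_D-1$, it follows that
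$$\varphi_\xi(x)\ge\tfrac12\|x\|_0-b-L .$$
Hence $S_\xi$ is bounded, and it is nonempty if $X$ is reflexive.

If $X$ is not reflexive, then $\varphi_\xi-L\delta_D$ is $L$-Lipschitz for $\|\cdot\|_0$, so $\inf_X\varphi_\xi=\inf_D\varphi_\xi$. The closed convex hull $Q$ of $\{0,d,d_1,d_2,\dots\}$ is weakly compact, by Krein's theorem. By (3.5), the part of $D$ in the ball of radius $r$ lies in $2\|\ell\|(r+1)Q$. The infimum is therefore attained on $D$, and again $S_\xi\ne\emptyset$.

Thus (ii) holds. But for $x\in S_{\xi_n}$, (3.4) gives
$$-L\|x\|\le\varphi_{\xi_n}(x)\le\varphi_{\xi_n}(x_n)\le1+r_n-2r_n .$$
Hence $S$ is unbounded.

The mappings in Steps 3 and 4 satisfy (ii), and so also (iii). Steps 2–4 therefore prove necessity in every row. □

**Remark 3.3** Theorem 3.3 contains Theorems 3.1–3.4 of [1]. For reflexive $X$, the counterexamples are continuous, single-valued and $C$-monotone. The table is then unchanged if $F$ is restricted to the class of [1], or to derivatives of $C^1$ convex vector optimization problems. For nonreflexive $X$, the counterexamples are admissible, but we do not claim that they are regular.

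Step 4 uses weights along which convergence is pointwise but not uniform. A related device produces continuous convex functions that are unbounded on bounded sets [20].

We can now say exactly what replaces the compact base in [1, Theorem 3.3].

**Corollary 3.1** *Let $X\neq\{0\}$ be reflexive. Then (i) implies (ii) for every $K$ with $\operatorname{int}(\operatorname{barr}K)\ne\emptyset$ and every admissible $F$, whatever the cone $C$. The converse holds for all such $K$ and $F$ if and only if $|vz_n|_e\to0$ for every $v\in L(X,Y)$ and every weakly null sequence $(z_n)$ in $X$.*

*Proof* Conditions (A1) and (A2) hold, and the stated property implies (A3). For necessity, take $K=\{x:\|x\|\le\langle p,x\rangle\}$ with $\|p\|>1$. This cone is well-positioned, so its barrier cone has interior points [14]. It also has an interior point $a\ne0$.

If $z_n\rightharpoonup0$, then $x_n:=n(a+\varepsilon z_n)\in K$ for some fixed $\varepsilon>0$. Every subsequence has a further subsequence along which $\|a+\varepsilon z_n\|$ tends to a positive limit. Along it, (A3) gives $|vz_n|_e\to0$. □

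**Example 3.3** Let $1<p<\infty$ and $1\le q<\infty$. Take $X=\mathbb R\times\ell^p$ and $Y=\mathbb R\times\ell^q$ with the sum norms, $e=(1,0)$, and
$$K=\{(t,z):\|z\|_p\le t\},\qquad C=\{(t,z):\|z\|_q\le t\}.$$
Then (A1) and (A2) hold, $|\cdot|_e$ is the norm of $Y$, and $C^{*0}$ is never norm compact.

If $p>q$, every $v\in L(X,Y)$ is compact by Pitt's theorem [17], so (A3) holds. If $p\le q$, the inclusion $X\to Y$ and the points $n(1,e_n)$ violate (A3), where $e_n$ are the unit vectors. Thus (i) and (ii) are equivalent for all admissible $F$ exactly when $p>q$.

**Example 3.4** Let $X=L^1(0,1)$ and $K=\{x:0\le x\le2\int_0^1x\ \text{a.e.}\}$. Order intervals of $L^1$ are weakly compact, and $\|x\|=\int_0^1x$ on $K$. So (A1) and (A2) hold. If $Y$ is reflexive, the Dunford–Pettis theorem [17] gives (A3). Hence (i)–(iii) are equivalent for every admissible $F$ and every cone $C$ in such a $Y$, although $X$ is not reflexive.

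The last theorem shows how little of the equivalence survives when neither $(S)_+$ nor (A2) is available. Put
$$\mu_F(\xi):=\inf\{\|x\|:x\in S_\xi\},\qquad\inf\emptyset:=+\infty .$$

**Theorem 3.4** *Let $X$ be reflexive, $\dim Y<\infty$ and $0\in K$.*

(a) *For every admissible $F$, the function $\mu_F$ is lower semicontinuous.*

(b) *Suppose that (A2) fails. For every lower semicontinuous $\mu:C^{*0}\to(0,+\infty]$, there is a smooth potential mapping $F$ such that $\mu_F=\mu$ and each $S_\xi$ has at most one point.*

*Proof* (a) Let $\xi_n\to\xi$, and let $x_n\in S_{\xi_n}$ be bounded. By (2.2), the limit of any weakly convergent subsequence lies in $S_\xi$. Now use weak lower semicontinuity of the norm.

(b) The space $C^{*0}$ is compact and metric, so $\mu$ has a positive lower bound. Hence there are continuous functions $0<\mu_1<\mu_2<\cdots$ with supremum $\mu$.

Take $(y_n)$ from Lemma 2.5, and a basis $c_1,\dots,c_m$ of $Y$ contained in $C$. Scale this basis so that, on $C^{*0}$,
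$$\sum_{j\le m}\xi(c_j)\le\tfrac12,\qquad\|\gamma_0(\xi)\|<\mu_1(\xi),\quad\text{where }\gamma_0(\xi):=\sum_{j\le m}\xi(c_j)y_j .$$
The mapping $s$ of Lemma 2.6 embeds $C^{*0}$ in $\mathbb R^m$.

Suppose that a continuous $\gamma_{k-1}:C^{*0}\to X$ with $\|\gamma_{k-1}\|<\mu_k$ has been constructed. Choose $n_k>n_{k-1}$, where $n_0:=m$, such that $\|y_{n_k}\|\ge2^{k+2}\max\mu_{k+1}$. Put
$$I(\xi):=\{t>0:\ \mu_k(\xi)<\|\gamma_{k-1}(\xi)+ty_{n_k}\|<\mu_{k+1}(\xi)\}.$$
The norm here is a convex function of $t$ that starts below $\mu_k(\xi)$ and tends to infinity. So $I(\xi)$ is a nonempty interval. Each of its elements also belongs to $I(\xi')$ for $\xi'$ near $\xi$.

A finite smooth partition of unity therefore gives $\lambda_{m+k}\in C_c^\infty(\mathbb R^m)$ with $\lambda_{m+k}(s(\xi))\in I(\xi)$ for all $\xi$. Put
$$\gamma_k(\xi):=\gamma_{k-1}(\xi)+\lambda_{m+k}(s(\xi))\,y_{n_k}.$$
Then $\mu_k<\|\gamma_k\|<\mu_{k+1}$. The triangle inequality gives $\lambda_{m+k}(s(\xi))\le2^{-k-1}$.

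Apply Lemma 2.6 to the basic sequence $y_1,\dots,y_m,y_{n_1},y_{n_2},\dots$. The $\gamma_k(\xi)$ are partial sums of the resulting series, and $\|\gamma_k(\xi)\|\to\mu(\xi)$. If $\mu(\xi)=\infty$, the series diverges and $S_\xi=\emptyset$.

If $\mu(\xi)<\infty$, reflexivity gives a weak cluster point $x$ of the partial sums. It lies in the closed span of the basic sequence, and its coordinates are the coefficients of the series. Hence the series converges to $x$ in norm. Thus $S_\xi=\{x\}$ and $\|x\|=\mu(\xi)$. □

**Remark 3.4** In the setting of Theorem 3.4(b), let $E\subset C^{*0}$ be any nonempty closed set. Take $\mu=1$ on $E$ and $\mu=+\infty$ elsewhere. Then $S$ is nonempty and bounded, and $E$ is exactly the set of solvable weights. Any finite but unbounded $\mu$ gives (ii) without (i). In particular, on every infinite dimensional reflexive space, the case $K=X$ shows that $(S)_+$ cannot be omitted from Theorem 3.1 or Theorem 3.2.
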